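# THE MEMORY COST OF RELIABLE READOUT FOR NESTED LOGICAL FILTERING IN TABLE REASONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how reliably generated text can deliver the answer to Nested Logical Filtering (NLF), which assigns one bit to each of the $n$ rows of a table. Anonymous (2026) proved that exact-answer success decays exponentially under token noise when every answer token is decoded separately. We give matching bounds for arbitrary one-pass readers with append-only output. With $M$ bits of reader memory and $\kappa$ answer tokens per row, the optimal success probability is
$$\exp\big(-n\,2^{-(1+o(1))M\Lambda(\kappa)}\big),$$
where $\Lambda$ is an explicit function of the channel. This holds for every finite channel with positive transition probabilities, at rates below capacity, whenever $\log(2+\kappa)\ll M\ll n$. Reasoning length and computation are unrestricted. In particular, success at fixed $\kappa$ has a sharp threshold at $(\log n)/\Lambda(\kappa)$ bits of memory. Under symmetric substitution, a constant-depth Transformer approaches the optimal exponent even when its reasoning tokens are corrupted. For finite-state parsers reading arbitrarily long answers, $\Theta(\log n)$ states are necessary and sufficient. All results are unconditional.

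## 1 INTRODUCTION

A question such as "which shipments are late and either uninsured or heavier than ten kilograms?" asks for a decision about every row of a table. *Nested Logical Filtering* (NLF) is the task of returning these decisions as an $n$-bit string (Section 2). A language model that has computed the string must still convey it through tokens, and some program must convert those tokens back into bits. We call that program the *reader*.

The noise-robustness separation of Anonymous (2026, Theorem 4.4) treats a reader that decodes each answer token by itself. At substitution rate $\varepsilon$, it succeeds with probability at most $(1-\varepsilon)^{n/\log|\Sigma|}$, however long the chain of thought (CoT). A fixed program-of-thought (PoT) evaluator succeeds with probability bounded away from zero. The same paper shows that majority voting over $O(n\log n)$ tokens avoids the decay, and leaves the characterization of robust readouts open. Two questions remain. For which readers does the separation hold? What is the best reliability available with given resources?

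We first answer both questions for one-pass readers (Section 3). The relevant resource is the number $M$ of bits that a reader retains between tokens. If it receives $\kappa n$ tokens, the best achievable log-loss per row is $2^{-(1+o(1))M\Lambda(\kappa)}$. The impossibility proof allows the reader unlimited computation, a free clock, and access to everything it has written. The matching construction uses a bounded buffer and an erase instruction.

This formula locates the boundary of the separation. With $M=\mu\log n$, optimal success is $\exp(-n^{1-\mu\Lambda(\kappa)+o(1)})$. The advantage of a fixed program therefore extends to every reader below the threshold $\mu=1/\Lambda(\kappa)$. Above it, text succeeds with probability tending to one using a linear number of answer tokens. We also obtain the leading constant in the minimum number of answer tokens.

We then examine the two ends of the interface (Section 4). A finite-state parser needs $\Omega(\log n)$ states even when answer length is unlimited. On the generating side, a polynomial-width Transformer can carry out our construction, including the computation of NLF under noise.

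**Relation to prior work.** The closest result is Theorem 4.4 of Anonymous (2026), together with its per-token redundancy extension (Theorem E.3). Both concern readers with $M=0$. We give a quantitative answer, for one-pass readers, to that paper's question about the necessity of external aggregation (Open Problem G.4).

Our function $\Lambda$ is built from the known *red-alert exponent* for protecting one special message (Borade et al., 2009; Sahai & Draper, 2008; see also Nazer et al., 2013). Kudryashov (1979) used such a message to retract tentative decisions under an expected-delay constraint. Our construction combines his idea with backspacing (Schulman, 1996; Ahlswede et al., 2005). Our converse adopts the "hallucination" idea of Sahai and Draper, in which noise imitates an ordinary transmission. The new step is to derive that event from a bound on memory alone, with no constraint on any bit's delay, and to accumulate its cost over the whole answer.

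Decoding separate $M$-bit blocks with optimal variable-length codes (Burnashev, 1976) gives a strictly smaller exponent. Gupta et al. (2024) study space-bounded stream decoding under adversarial errors without feedback, where nearly quadratic length is required at small space. Hellman and Cover (1970) study a single hypothesis test with finite memory. Proofs follow the references.

## 2 PROBLEM AND SETTING

**Definition 2.1 (Nested Logical Filtering).** An instance consists of a table $T$ with $n$ rows and a Boolean formula $\varphi$ whose atoms compare cells with constants. Its answer is
$$Y=(\varphi(T[1]),\ldots,\varphi(T[n])).$$
We write $N\ge n$ for the encoded length. The distribution $\mathcal D_n$ has one column of independent fair bits and a query testing whether the cell equals $1$. Thus $Y$ is uniform on $\{0,1\}^n$.

**Token channels.** A channel consists of a finite action set and, for each action $a$, a distribution $W_a$ on a finite vocabulary $\Sigma$. We assume that these distributions are not all equal and that
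$$w=\min_{a,\sigma}W_a(\sigma)>0.$$
The channel is fixed as $n$ grows. The symbol $\log$ denotes the binary logarithm.

In the substitution channel $\mathcal N_\varepsilon$, the action is an intended token. It is retained with probability $1-\varepsilon$ and otherwise replaced by a uniformly chosen different token. We take $0<\varepsilon<1-1/|\Sigma|$.

The definition also covers ordinary sampling with bounded logits. If temperature-scaled logits differ by at most a constant $\gamma>0$, every next-token distribution is a mixture of the normalized vectors in $\{1,e^\gamma\}^{\Sigma}$. These vectors can serve as the actions.

**Definition 2.2 (Generation).** At each step, a generator uses the instance, an independent seed, and all earlier realized tokens to choose an action $a$. It also marks the step as *scratch* or *delivered*. The token is then drawn from $W_a$ with fresh randomness. Scratch steps are unlimited. The delivered tokens are denoted $X_1,X_2,\ldots$.

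**Definition 2.3 (Streaming readout).** An *$M$-bit reader* has at most $2^M$ states and an initially empty output. On receiving $X_t$, it selects a new state and appends a possibly empty binary string. Both choices may depend arbitrarily on $t$, $X_t$, its current state, and its entire output so far. It may depend on $n$ and share a seed with the generator, but receives no other information. A system *succeeds with budget $A$* if its output begins with $Y$ after at most $A$ delivered tokens.

Let $p(n,M,A)$ be the optimal success probability on $\mathcal D_n$. Let $p_{\min}(n,M,A)\le p(n,M,A)$ be the best guarantee valid for every $n$-row instance.

Direct readout is a special case with $M=0$ and $A\le n$, since its predictable commitments are our delivered steps. Replacing its failure symbol by an arbitrary block can only help. For general readers, impossibility cannot hold separately on every instance, because a reader may print one fixed answer. This is why we use $\mathcal D_n$.

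**Channel quantities.** For a distribution $P$ on actions, put $PW=\sum_aP(a)W_a$. With $H$ denoting entropy and $D$ relative entropy, define
$$I(P)=H(PW)-\sum_aP(a)H(W_a),\qquad C=\max_PI(P),\qquad J(Q)=\max_aD(Q\|W_a).$$
Here $C>0$ is the capacity. For $0\le R\le C$, the red-alert exponent is
$$E(R)=\max\Big\{\sum_u\omega_uJ(P_uW):\ \sum_u\omega_uI(P_u)\ge R\Big\},\tag{1}$$
where the maximum ranges over finite families $(P_u)$ with probability weights $(\omega_u)$. Finally, set
$$\Lambda(\kappa)=\kappa E(1/\kappa)\qquad(\kappa\ge1/C).$$
The function $\Lambda$ is positive, continuous and strictly increasing (Appendix A).

## 3 RELIABILITY LANDSCAPE

Table 1 places the earlier bound among the regimes determined here.

| Reader | Delivered tokens | Exact-answer success |
|---|---|---|
| Direct readout (Anonymous, 2026) | At most $n$ | $e^{-\Omega(n)}$ |
| Any constant memory | $O(n)$ | $e^{-\Omega(n)}$ |
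| $\mu\log n$ bits, $\mu\Lambda(\kappa)<1$ | $\kappa n$ | $\exp(-n^{1-\mu\Lambda(\kappa)+o(1)})$ |
| $\mu\log n$ bits, $\mu\Lambda(\kappa)>1$ | $\kappa n$ | $1-n^{1-\mu\Lambda(\kappa)+o(1)}$ |
| Finite-state parser | Unlimited | Reliable with $\Theta(\log n)$ states, and no fewer |

Table 1: Reliability on $\mathcal D_n$ with unlimited scratch tokens. The third and fourth rows give optimal values for fixed $\mu>0$ and $\kappa>1/C$.

### 3.1 Optimal Success with Bounded Memory

**Theorem 3.1 (Memory–reliability law).** *Let $M=M(n)$ and $A=A(n)$ be positive integers, and put $\kappa=A/n$. Suppose that*
$$\liminf\kappa>1/C,\qquad \log(2+\kappa)=o(M),\qquad M=o(n).$$
*Then*
$$\ln\frac1{p(n,M,A)}=n\,2^{-(1+o(1))M\Lambda(\kappa)}.$$
*The same formula holds for $p_{\min}(n,M,A)$.*

To attain the bound, the reader holds its newest $M$ answer bits in a buffer. The generator observes every decoding error and sends erase instructions until the error is gone. A wrong bit reaches the output only if noise makes those instructions resemble a full buffer of new data. That much data occupies about $\kappa M$ tokens, and the imitation costs $E(1/\kappa)$ in the exponent per token. Appendix C gives the construction.

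Appendix B shows that no other use of memory does better. It divides the answer into blocks slightly longer than $M$. At the start of a typical block, the reader cannot know that block. An independently sampled continuation then makes it write a different one. We bound the probability that the channel produces such a continuation and sum the resulting losses.

Optimal variable-length coding of separate $M$-bit blocks gives exponent $E(0)(\kappa-1/C)$ per bit of memory (Burnashev, 1976). Concavity of $E$ yields
$$\Lambda(\kappa)\ge E(0)(\kappa-1/C)+E(C)/C.$$
The block exponent vanishes as the rate approaches capacity, whereas $\Lambda$ stays positive.

### 3.2 Memory Thresholds and Token Budgets

Let $A^*(n,M)$ be the least budget with $p(n,M,A)\ge2/3$.

**Corollary 3.2.**

*(a) For fixed $\kappa>1/C$ and $M\sim\mu\log n$ with $\mu>0$,*
$$p(n,M,\lfloor\kappa n\rfloor)=\exp\big(-n^{1-\mu\Lambda(\kappa)+o(1)}\big).$$

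*(b) For constant $M$ and $A=O(n)$, success is at most $e^{-\Omega(n)}$.*

*(c) If $M\sim\mu\log n$ with $\mu>0$, then*
$$A^*(n,M)/n\longrightarrow\inf\{\kappa>1/C:\mu\Lambda(\kappa)>1\}.$$
*This limit equals $1/C$ exactly when $\mu\ge C/E(C)$.*

*(d) If $M=\omega(\log\log n)$ and $M=o(\log n)$, then*
$$A^*(n,M)=(1+o(1))\frac{n\log n}{E(0)M}.$$

Part (a) identifies where the fixed-program guarantee of Anonymous (2026) exceeds every streaming textual readout. Parts (c) and (d) replace that paper's $O(n\log n)$ repetition budget by asymptotically exact budgets. The proofs are in Appendix D.

### 3.3 Symmetric Token Substitution

For $\mathcal N_\varepsilon$, the optimization in (1) can be solved. Write $q=|\Sigma|$ and
$$\Delta=\Big(1-\varepsilon-\frac{\varepsilon}{q-1}\Big)\log\frac{(1-\varepsilon)(q-1)}{\varepsilon}.$$
For $0\le\beta\le1/q$, let $P_\beta$ give one token probability $\beta$ and divide the remainder equally. Let $\beta(R)$ be the least such $\beta$ with $I(P_\beta)\ge R$.

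**Proposition 3.3 (Explicit exponent).** *For $\mathcal N_\varepsilon$,*
$$\Lambda(\kappa)=\kappa\Delta\big(1-\beta(1/\kappa)\big)-1.$$
*In particular, $\Lambda(\kappa)=\kappa\Delta-1$ whenever $1/\kappa\le I(P_0)$.*

For example, $q=4$ and $\varepsilon=0.01$ give $\Delta\approx8.10$ and $I(P_0)\approx1.52$. With one delivered token per row, the asymptotic threshold is about $0.141\log n$ bits.

## 4 PARSERS AND TRANSFORMER GENERATORS

### 4.1 Answers of Unlimited Length

A *finite-state parser* is a deterministic reader whose transitions and appended strings depend only on its state and the current token. It may be designed separately for each $n$. For such readers, extra answer tokens cannot replace memory.

**Theorem 4.1 (State threshold).** *Let a parser have $s$ states. Put $v=s|\Sigma|+1$ and $n'=\lfloor n/2\rfloor\ge1$. With any generator and no limit on delivered tokens, its success on $\mathcal D_n$ is at most*
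$$\exp\Big(-\frac{w^sn'}{2\log v}\Big)+2v^s2^{-n'/2}.$$
*Hence success bounded away from zero requires $s\ge(1-o(1))\log n/\log(1/w)$. Conversely, $O(\log n)$ states suffice for success at least $1-1/n$ on every instance.*

Thus every fixed parser has exponentially small success, including parsers that skip tokens or vote over bounded windows. Appendix E contains the proof.

### 4.2 Generation by a Transformer

We use the Transformer model of Anonymous (2026, Definition A.3). It has constant depth, polynomial width and logarithmic precision. Its embedding, score, value and layer maps may be any non-uniform polynomial-size, constant-depth threshold circuits.

**Proposition 4.2 (Transformer realization).** *Fix $\mathcal N_\varepsilon$, $\kappa>1/C$ and $\theta\in(0,1)$. Let $M\to\infty$ with $M=o(n)$. There is a Transformer family that emits $N^{O(1)}$ scratch tokens followed by $\lfloor\kappa n\rfloor$ delivered tokens, all through $\mathcal N_\varepsilon$, such that an $M$-bit reader succeeds with probability at least*
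$$\exp\big(-n\,2^{-(1-\theta)M\Lambda(\kappa)}\big)$$
*on every instance with sufficiently many rows.*

The Transformer reconstructs the reader's buffer from the transcript in one pass (Appendix F). Within this model, unrestricted generators have no advantage in the exponent.

## 5 CONCLUSION

The exponential failure of direct readout is the zero-memory end of a tradeoff among memory, answer length and reliability. Each bit of reader memory improves the exponent of the per-row log-loss by $\Lambda(\kappa)$, to first order. For linear-length answers, the separation from a fixed program holds below $(\log n)/\Lambda(\kappa)$ bits and ends above that threshold. Appendix G records the scope of these results.

## APPENDIX

Appendix A establishes the properties of the exponent. Appendices B and C prove the two directions of Theorem 3.1, and Appendix D derives its consequences. Appendices E and F treat parsers and Transformers. Appendix G lists limitations and open problems.

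## A THE CHANNEL EXPONENT

### A.1 Basic properties

Because $w>0$, the function $J$ is continuous on the whole probability simplex. It is positive because the $W_a$ are not all equal.

The convex hull of the points $(I(P),J(PW))$ is compact. Hence the maximum in (1) exists, and $E$ is positive, non-increasing, concave and upper semicontinuous on $[0,C]$. The last two properties imply continuity. Convexity of relative entropy gives
$$E(0)=\max_{a,d}D(W_a\|W_d).$$
It follows that $\Lambda$ is continuous and strictly increasing, with
$$0<E(C)/C\le\Lambda(\kappa)\le\kappa E(0),\qquad \lim_{\kappa\to\infty}\Lambda(\kappa)/\kappa=E(0).$$

### A.2 Proof of Proposition 3.3

For distinct tokens $a,d$, we have $D(W_a\|W_d)=\Delta$. Therefore
$$I(P)+D(PW\|W_d)=\sum_aP(a)D(W_a\|W_d)=\Delta(1-P(d)),$$
and so
$$J(PW)=\Delta\big(1-\min_dP(d)\big)-I(P).\tag{2}$$

Consider a family feasible in (1). Put $\beta_u=\min_dP_u(d)$ and $\bar\beta=\sum_u\omega_u\beta_u$. The function $I$ is concave and invariant under permutations of tokens. Thus
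$$R\le\sum_u\omega_uI(P_u)\le\sum_u\omega_uI(P_{\beta_u})\le I(P_{\bar\beta}).$$
This gives $\bar\beta\ge\beta(R)$. By (2), $E(R)\le\Delta(1-\beta(R))-R$.

If $R\ge I(P_0)$, continuity gives $I(P_{\beta(R)})=R$, and this distribution attains the bound. Otherwise, use the family consisting of $P_0$ and a point mass, weighted so that the average of $I$ is $R$. Both have minimum coordinate zero, so (2) again gives equality. Substituting $R=1/\kappa$ completes the proof. □

## B IMPOSSIBILITY FOR BOUNDED-MEMORY READERS

### B.1 Deterministic systems and answer windows

Realize scratch tokens and delivered tokens from two independent sequences of random numbers. Each mark is chosen before its token, so this preserves the law of a run. Fix the scratch sequence and all seeds at values that do not decrease success on $\mathcal D_n$. If fewer than $A$ tokens would be delivered, continue with arbitrary actions.

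We may therefore assume that the reader is deterministic and that $X_t$ is drawn from $W_{a_t}$, where $a_t=a_t(Y,X_{<t})$ for $1\le t\le A$.

Let $\mathbb P$ be the law of $(Y,X_{\le A})$, let $p$ be its success probability, and put $L=\log(1/p)$. If $L>n/M$, the desired lower bound on $L$ holds for large $n$. Assume from now on that
$$L\le n/M.\tag{3}$$
Let $\widetilde{\mathbb P}$ be $\mathbb P$ conditioned on success, a standard device for strong converses (Tyagi & Watanabe, 2020). Then $D(\widetilde{\mathbb P}\|\mathbb P)=L$. All entropies of random variables in this appendix are taken under $\widetilde{\mathbb P}$.

Set
$$k=\Big\lceil\sqrt{M\log((2+\kappa)M)}\Big\rceil,\qquad b=M+k,\qquad g=\lfloor n/b\rfloor.$$
The hypotheses give
$$k=o(M),\qquad\log((2+\kappa)M)=o(k),\qquad gb=(1-o(1))n.$$
Let $Y_1,\ldots,Y_g$ be the first $g$ consecutive $b$-bit blocks of $Y$.

**Windows.** Put $t_0=0$. Let $t_j$ be the first time the output has at least $jb$ bits, or $A$ if this never happens. Window $j$ is
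$$Z_j=(X_{t_{j-1}+1},\ldots,X_{t_j}).$$
It may be empty. The history preceding it is $h_j=(Y,Z_1,\ldots,Z_{j-1})$.

**Configurations.** For $j\ge1$, let $O_j$ and $s_j$ be the output and state just before token $t_j$. Define
$$c_j=(j,t_j,O_j,s_j,X_{t_j}),$$
and let $c_0$ denote the initial configuration. The value $c_j$ determines the reader's clock, output and state after time $t_j$. In particular, $c_{j-1}$ determines when window $j$ stops and which $j$-th output block each continuation produces.

**Two continuation laws.** Choose $j$ uniformly from $\{1,\ldots,g\}$ and draw $h_j$ under $\widetilde{\mathbb P}$. Complete the window in one of two ways:

- Under $\pi$, draw it from the true law $\mathbb P(Z_j\mid h_j)$.
- Under $\nu$, draw it from $\widetilde{\mathbb P}(Z_j\mid c_{j-1})$, independently of $h_j$ given $c_{j-1}$.

Both are laws on triples consisting of an index, a history and a window. Let $F$ be the event that the resulting $j$-th output block is incomplete or differs from $Y_j$.

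### B.2 Accumulating the failure probabilities

**Lemma B.1.** $\ln(1/p)\ge g\,\pi(F)$.

*Proof.* Data processing and the chain rule give
$$L\ge\sum_{j=1}^g\widetilde{\mathbb E}\,D\big(\widetilde{\mathbb P}(Z_j\mid h_j)\,\big\|\,\mathbb P(Z_j\mid h_j)\big).$$
The first law in each divergence is supported on windows that produce $Y_j$. If the second law fails to produce it with probability $x$, the divergence is at least $-\log(1-x)\ge x\log e$. Summing proves the claim. □

### B.3 An independent continuation gives the wrong block

**Lemma B.2.** $\nu(F)=1-o(1)$.

*Proof.* Under $\nu$, conditional on $j$ and $c_{j-1}$, the true block and the produced block are independent. Each has law $\widetilde{\mathbb P}(Y_j\mid c_{j-1})$. Their probability of agreement is at most the success probability of the best guess of $Y_j$ from $c_{j-1}$.

Let $\Theta=(t_j,|O_j|)_{j=1}^g$. It consists of two non-decreasing integer sequences bounded by $A$ and $n$. Hence
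$$H(\Theta)\le\log\binom{A+g}{g}+\log\binom{n+g}{g}=O\big(g\log((2+\kappa)M)\big)=o(gk).$$
Each value of $(Y_1,\ldots,Y_g)$ has $\widetilde{\mathbb P}$-probability at most $2^{-gb}/p$. Consequently,
$$H(Y_1,\ldots,Y_g)\ge gb-L,\qquad \sum_jH(Y_j\mid Y_{<j},\Theta)\ge gb-L-H(\Theta).\tag{4}$$

On a successful run, $O_{j-1}$ is a prefix of $Y_{<j}$ for $j\ge2$. Once $(Y_{<j},\Theta)$ is known, only the state and the token in $c_{j-1}$ remain undetermined. The best guess therefore belongs to a list of at most $2^M|\Sigma|$ blocks determined by $(Y_{<j},\Theta)$. This also holds for $j=1$.

Let $\gamma_j$ be the probability that $Y_j$ belongs to this list. Revealing whether it does gives
$$H(Y_j\mid Y_{<j},\Theta)\le1+\gamma_j(M+\log|\Sigma|)+(1-\gamma_j)b.$$
Combine this with (4), and use $L/g=O(1)$ from (3):
$$1-\nu(F)\le\frac1g\sum_j\gamma_j\le\frac{1+(L+H(\Theta))/g}{k-\log|\Sigma|}=o(1).\qquad\square$$

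### B.4 The cost of an independent continuation

**Lemma B.3.** $D(\nu\|\pi)\le(1+o(1))M\Lambda(\kappa)$.

*Proof.* For a time $t$ in window $j$, define its context
$$U_t=(c_{j-1},X_{t_{j-1}+1},\ldots,X_{t-1}).$$
Both the event $t\le t_g$ and this context are determined by $X_{<t}$. A context also determines $t$ and $j$.

Put $B=\widetilde{\mathbb E}\,t_g\le A$, and write
$$\langle f_t\rangle=\frac1B\,\widetilde{\mathbb E}\sum_{t\le t_g}f_t.$$
Give context $u$ the weight $\omega_u=\widetilde{\mathbb P}(u\text{ occurs})/B$. These weights sum to one. Under $\widetilde{\mathbb P}$, conditional on the occurrence of $u$, let $Q_u$ be the law of the next token and $P_u$ the law of the next action.

Under $\nu$, the next token in context $u$ has law $Q_u$. Under $\pi$, given the history and the earlier tokens of the window, it has law $W_a$ for some action $a$. Moreover, given $j$, the pair $(c_{j-1},Z_j)$ has the same law under $\nu$ as under $\widetilde{\mathbb P}$. The chain rule therefore yields
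$$D(\nu\|\pi)\le\frac Bg\sum_u\omega_uJ(Q_u).\tag{5}$$

We next show that $(\omega_u,P_u)$ is nearly feasible in (1). Let $V_t=\widetilde{\mathbb P}(X_t\mid Y,X_{<t})$. On a successful run, $X_{\le t_g}$ determines $Y_1,\ldots,Y_g$. By (4), the entropy chain rule and concavity of entropy,
$$gb-L\le H(X_{\le t_g})-H(X_{\le t_g}\mid Y)\le B\,\big\langle H(Q_{U_t})-H(V_t)\big\rangle.\tag{6}$$
In particular, $B\ge(gb-L)/\log|\Sigma|=\Omega(n)$.

Applying the relative-entropy chain rule token by token gives
$$\langle D(V_t\|W_{a_t})\rangle\le L/B=O(1/M).$$
Pinsker's and Jensen's inequalities imply $\langle\|V_t-W_{a_t}\|_1\rangle=o(1)$. Conditional on context $u$, the averages of $V_t$ and $W_{a_t}$ are $Q_u$ and $P_uW$. Hence also
$$\sum_u\omega_u\|Q_u-P_uW\|_1=o(1).$$

The functions $H$ and $J$ are bounded and uniformly continuous. Replacing $V_t$ by $W_{a_t}$ and $Q_u$ by $P_uW$ thus changes their averages by $o(1)$. Equation (6) becomes
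$$\sum_u\omega_uI(P_u)\ge\frac{(1-o(1))n}{A}-o(1).\tag{7}$$
The derivation of (7) used (3), but not the lower bound on $\kappa$.

Now $1/\kappa\le C$ for large $n$, so the right side of (7) is $1/\kappa-o(1)$. By (1), monotonicity and uniform continuity of $E$,
$$\sum_u\omega_uJ(Q_u)=\sum_u\omega_uJ(P_uW)+o(1)\le E(1/\kappa)+o(1).$$
Finally, $B/g\le(1+o(1))\kappa M$ and $E(1/\kappa)\ge E(C)>0$. Substitution in (5) proves the lemma. □

### B.5 Proof of the converse in Theorem 3.1

Data processing applied to the event $F$ gives
$$D(\nu\|\pi)\ge\nu(F)\log\frac1{\pi(F)}-1.$$
Lemmas B.2 and B.3 imply $\pi(F)\ge2^{-(1+o(1))M\Lambda(\kappa)}$. Since $g=n\,2^{-o(M)}$, Lemma B.1 gives
$$\ln(1/p)\ge n\,2^{-(1+o(1))M\Lambda(\kappa)}.\qquad\square$$

## C ATTAINING THE BOUND

### C.1 Packets and an erase word

A *packet code* assigns a word of $\ell$ actions to every $k$-bit packet and to one extra instruction, *erase*. Its decoder maps $\Sigma^\ell$ to a packet or to erase. Let $\delta$ be the largest decoding-error probability among all words. Let $\alpha\le\delta$ be the error probability of the erase word.

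The following lemma is the known red-alert construction (Kudryashov, 1979; Borade et al., 2009). We prove the form needed here.

**Lemma C.1.** *Fix $\eta\in(0,1)$.*

*(a) For $0<R<C$, there are codes with $k=\lceil R\ell\rceil$, $\alpha\le2^{-(1-\eta)\ell E(R)}$, and $\delta\to0$ as $\ell\to\infty$.*

*(b) For large $\ell$, there are codes with $k=1$, $\alpha\le2^{-(1-\eta)\ell E(0)}$, and $\delta\le2^{-\Omega(\ell)}$, whose decoders use one pass and $O(\log\ell)$ bits.*

*Proof.* (a) Choose $R'\in(R,C]$ with $E(R')>(1-\eta)E(R)$, and take an optimal family in (1) at $R'$. Allocate the $\ell$ coordinates to its members in proportion to their weights, up to rounding. At coordinate $i$, write $P_i$ for the assigned distribution and $Q_i=P_iW$. Choose an action $d_i$ attaining $J(Q_i)$. The erase word is $(d_1,\ldots,d_\ell)$.

Draw $2^{k+1}$ further words independently from $\prod_iP_i$. On receiving $z$, the decoder first tests whether
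$$\sum_i\log\frac{Q_i(z_i)}{W_{d_i}(z_i)}\ge(1-\eta)\ell E(R).\tag{8}$$
If so, it seeks a unique word $x$ in the random list satisfying
$$\sum_i\log\frac{W_{x_i}(z_i)}{Q_i(z_i)}\ge\ell(R+R')/2.\tag{9}$$
In every other case it returns erase.

Under the erase word, the likelihood ratio in (8) has mean one. Markov's inequality gives the bound on $\alpha$ for every choice of the list.

When a random word is sent, it passes both tests with probability $1-o(1)$, by the law of large numbers. Each independent competitor passes (9) with probability at most $2^{-\ell(R+R')/2}$, again by Markov's inequality. A union bound shows that the average error tends to zero. Fix a list with at most this average error, keep its better half, and decode discarded words as erase.

(b) Choose $a,d$ with $D(W_a\|W_d)=E(0)$, and put $\ell_0=\lceil\eta\ell/2\rceil$. Use the words $d^{\ell_0}a^{\ell-\ell_0}$ and $a^\ell$ for the two packets, and $d^\ell$ for erase.

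Return erase unless the log-likelihood ratio of $a$ against $d$ on the last $\ell-\ell_0$ tokens is at least $(1-\eta)\ell E(0)$. Otherwise decode the first $\ell_0$ tokens by maximum likelihood. Markov's inequality bounds $\alpha$, and Hoeffding's inequality bounds the other errors. Token counts for the two segments suffice to perform both tests. □

### C.2 The buffer protocol

Pad $Y$ with zeros and divide it into packets. The reader maintains a buffer of at most $K$ packets. Its *draft* is its output followed by its buffer.

Each round uses $\ell$ tokens. If the draft is a prefix of the padded answer, the generator sends the next packet. Otherwise it sends erase. Feedback allows it to determine the draft exactly.

On decoding a packet, the reader appends it to the buffer. If the buffer now contains $K+1$ packets, the oldest moves to the output. On decoding erase, the reader removes the newest buffered packet, if there is one. The buffer takes fewer than $2^{Kk+1}$ values.

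**Lemma C.2.** *Suppose $\alpha<1/2$, $0<\lambda<1/2$, and $((1-2\lambda)r-K)k\ge n$. Put $\rho=(2\alpha)^K$. On every instance, the protocol succeeds within $r$ rounds with probability at least*
$$(1-\rho)^r-2^r\delta^{\lambda r}.$$

*Proof.* Let $i$ be the number of packets in the longest correct prefix of the draft. Let $e$ count its remaining packets. A wrong packet first reaches the output exactly when $e$ reaches $K+1$.

Before that time, whenever $e>0$, the generator sends erase. Thus $e$ increases with probability $\alpha$ and decreases otherwise. During such an excursion, $((1-\alpha)/\alpha)^e$ is a martingale. An excursion starting at $e=1$ therefore reaches $K+1$ before $0$ with probability at most
$$(\alpha/(1-\alpha))^K\le\rho.$$
This bound holds conditional on the preceding history. At most $r$ excursions start within $r$ rounds. Hence no wrong packet is written in those rounds with probability at least $(1-\rho)^r$.

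As long as the output is correct, a correctly decoded round increases $i-e$ by one. Any other round decreases it by at most one. If at most $\lambda r$ rounds are misdecoded, then $i\ge(1-2\lambda)r$ at the end. At least $i-K$ packets have been written, which covers the answer.

Each round has conditional error probability at most $\delta$. A union bound over sets of rounds bounds the probability of more than $\lambda r$ errors by $2^r\delta^{\lambda r}$. Subtracting proves the claim. □

### C.3 Proof of achievability in Theorem 3.1

It suffices to consider subsequences on which $\kappa$ converges to some $\kappa_\infty\in(1/C,\infty]$. Fix $\theta\in(0,1)$. In both cases below, the packet decoder uses $o(M)$ bits. We can therefore choose $K$ with $Kk=(1-o(1))M$ so that the whole reader uses at most $M$ bits. Put $r=\lfloor A/\ell\rfloor$.

**Finite limit.** Choose $R\in(1/\kappa_\infty,C)$ and $\lambda>0$ with $(1-2\lambda)R\kappa_\infty>1$. Use Lemma C.1(a) with a constant $\ell$ large enough that $\delta^\lambda\le1/4$. The decoder stores one round in constant space. Since $M=o(n)$, the hypothesis of Lemma C.2 holds for large $n$. Moreover,
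$$\log\frac1\rho\ge(1-o(1))M\,\frac{(1-\eta)\ell E(R)-1}{\lceil R\ell\rceil}.$$
Taking $R$ close to $1/\kappa_\infty$, $\eta$ small and $\ell$ large makes this at least $(1-\theta)M\Lambda(\kappa)$ for large $n$.

**Infinite limit.** Use Lemma C.1(b) with $\ell=\lfloor(1-3\lambda)\kappa\rfloor$ for a small constant $\lambda>0$. Its memory is $O(\log\kappa)=o(M)$. Since $r\ge n/(1-3\lambda)-1$, Lemma C.2 again applies. Now
$$\log\frac1\rho\ge(1-o(1))(1-\eta)(1-3\lambda)M\kappa E(0).$$
For small $\eta$ and $\lambda$, this is eventually at least $(1-\theta)M\Lambda(\kappa)$.

In both cases $r=O(n)$ and $2^r\delta^{\lambda r}=2^{-\Omega(A)}$. With $\bar\rho=2^{-(1-\theta)M\Lambda(\kappa)}$, we obtain
$$p_{\min}\ge e^{-2r\bar\rho}-2^{-\Omega(A)}.$$
Because $r\bar\rho=o(A)$, it follows that
$$\ln(1/p_{\min})\le2r\bar\rho+2^{-\Omega(A)}=O(n\bar\rho).$$
The last step uses $M\Lambda(\kappa)\le M\kappa E(0)=o(A)$. Since $\theta$ was arbitrary and $p_{\min}\le p$, this and Appendix B prove Theorem 3.1. □

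## D THRESHOLDS AND BUDGETS

*Proof of Corollary 3.2.* Part (a) follows by substitution. For the other parts, note that $p$ is non-decreasing in $M$ and $A$, and that the proof of Theorem 3.1 applies along any subsequence.

For (b), enlarge the budget to $\lfloor\kappa n\rfloor$ for a constant $\kappa>1/C$. Suppose that $x_n=n^{-1}\ln(1/p)$ tends to zero along a subsequence. Choose $M'\to\infty$ slowly enough that $M'=o(n)$ and $x_n<2^{-2M'\Lambda(\kappa)}$. Increasing the memory to $M'$ contradicts Theorem 3.1.

For (c), success at least $2/3$ implies (3) for large $n$. Since $I(P)\le C$, equation (7) excludes budgets of at most $(1-\theta)n/C$ for any fixed $\theta>0$. For $\kappa>1/C$, part (a) gives success tending to zero or one according as $\mu\Lambda(\kappa)$ is below or above one. Continuity and strict monotonicity of $\Lambda$ give the stated limit.

For (d), take $\kappa\sim(1\pm\theta)\log n/(E(0)M)$. Then $\kappa\to\infty$, $\log(2+\kappa)=o(M)$, and
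$$M\Lambda(\kappa)=(1\pm\theta+o(1))\log n.$$
Theorem 3.1 gives success tending to one for the plus sign and to zero for the minus sign. □

## E FINITE-STATE PARSERS

The impossibility proof credits a parser with output as soon as that output is inevitable. This is the classical prefix normalization of transducers (Choffrut, 2003).

*Proof of Theorem 4.1.* View the parser as a graph with $v-1$ edges, each labelled by a token and an output string. As in Appendix B.1, we may remove scratch tokens and assume that delivery continues forever.

**Promises.** Call a state *live* if some token sequence from it produces infinite output. A run that leaves the live states never returns to them. For a live state $q$, let $\operatorname{pre}(q)$ be the longest common prefix of all its infinite outputs. This prefix may be infinite.

The *promise* of a run at a live state $q$ is its output followed by $\operatorname{pre}(q)$. If an edge between live states $q,q'$ writes $o$, then $\operatorname{pre}(q)$ is a prefix of $o\operatorname{pre}(q')$. The promise is therefore extended by a string depending only on the edge. Call the edge *productive* if this string is nonempty.

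Suppose $\operatorname{pre}(q)$ is finite. For either bit $\beta$, some infinite output from $q$ begins with $\operatorname{pre}(q)\beta$. Along the corresponding path, the promise remains a prefix of that output and grows without bound. The first productive edge thus extends it by a string beginning with $\beta$. Deleting cycles among the preceding edges leaves a path of length at most $s$. Whatever the generator does, this path is followed with conditional probability at least $w^s$.

**Runs that remain live for half the answer.** Let $G$ be the event that the promise at some live state begins with the first $n'$ bits of $Y$. Put $j=\lfloor n'/(2\log v)\rfloor$. At most $v^j\le2^{n'/2}$ promises are reachable using at most $j$ productive edges. The probability that one of them begins with the first $n'$ bits of $Y$ is at most $2^{-n'/2}$.

Fix any other $Y$. For $G$ to occur, the promise must be a proper prefix of those $n'$ bits initially and after each of the first $j$ productive edges. At each of these $j+1$ moments, the next productive edge supplies the wrong bit with conditional probability at least $w^s$. That event rules out $G$. Hence
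$$\Pr[G]\le2^{-n'/2}+(1-w^s)^{j+1}\le2^{-n'/2}+\exp\Big(-\frac{w^sn'}{2\log v}\Big).$$

**Other successful runs.** Suppose a run succeeds without $G$. Its output at the last live state has fewer than $n'$ bits. If the initial state is not live, take this output to be empty.

Afterward, at most $s$ traversed edges write a nonempty string. Indeed, two such edges with the same non-live source would give a cycle with nonempty output, making that source live. Thus $Y$ is determined by a string shorter than $n'$ and a sequence of at most $s$ edges. There are at most $2^{n'}v^s$ such answers, of total probability at most $v^s2^{-n'}$. Adding this to the bound on $\Pr[G]$ proves the inequality.

For fixed $\theta>0$, its right side tends to zero when $s\le(1-\theta)\log n/\log(1/w)$.

**Construction.** Choose a token $\sigma$, actions $a_0,a_1$, and positive integers $x,y$ with
$$W_{a_0}(\sigma)<x/y<W_{a_1}(\sigma).$$
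The parser adds $y\,\mathbf 1\{X_t=\sigma\}-x$ to a counter initially at zero. On reaching at least $h$ it writes $1$, and on reaching at most $-h$ it writes $0$. It then resets the counter. The generator uses $a_\beta$ while the next unwritten bit is $\beta$.

The increments are bounded and have nonzero drift toward the correct boundary. Each bit is therefore written almost surely. By Hoeffding's inequality, the unstopped walk is at or beyond the wrong boundary after $t$ steps with probability at most $e^{-c(t+h)}$, for a constant $c>0$. Summing over times and rows bounds the error by $O(ne^{-ch})$. A suitable $h=O(\log n)$ gives error at most $1/n$ with $2h-1$ states. □

## F TRANSFORMER REALIZATION

*Proof of Proposition 4.2.* We show that the next intended token is computable from the prefix by polynomial-size, constant-depth threshold circuits. We then implement those circuits in the Transformer model.

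**Computing the answer.** Take a polynomial-size Boolean circuit for the zero-padded NLF answer. Following Li et al. (2024), generate its gate values in topological order. To protect them, intend each value $N^2$ times, using two designated tokens. Decode a gate by comparing the realized counts of those tokens.

Each next token requires only counting and one gate evaluation. Since $1-\varepsilon>\varepsilon/(|\Sigma|-1)$, Hoeffding's inequality and a union bound make all decoded gates correct with probability $1-2^{-\Omega(N^2)}$.

**Recovering the draft.** Use the protocol of Appendix C with constant packet length. A fixed table decodes each completed round. Put $\xi_j=1$ for a packet and $\xi_j=-1$ for erase. Let $S_j=\sum_{i\le j}\xi_i$, with $S_0=0$. The buffer size satisfies
$$h_0=0,\qquad h_j=\min\{K,\max\{0,h_{j-1}+\xi_j\}\}.$$
Thus $z_j=S_j-h_j$ obeys $z_j=\max\{S_j-K,\min\{S_j,z_{j-1}\}\}$. Induction, distributing minimum over maximum, gives
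$$z_j=\max\Big\{\min_{0\le i\le j}S_i,\ \max_{1\le u\le j}\min\big\{S_u-K,\min_{u\le i\le j}S_i\big\}\Big\}.$$
This is a discrete form of the reflection formula of Kruk et al. (2007). Sums, minima and maxima of polynomially many logarithmic-length integers have constant-depth threshold circuits. All $h_j$ can therefore be computed in parallel.

An erase in round $j$ takes effect exactly when $h_{j-1}>0$. Prefix sums now give every draft length. The $i$-th packet of the current draft was received in the last round that raised the length to $i$. Comparing these packets with the answer determines the current round's word, and hence its next action. The parameters depending on $n\le N$ are supplied by a lookup table.

**One attention layer.** Let $B=N^{O(1)}$ bound the prefix length. Give token $\sigma$ at position $i\le B$ the value vector indexed by $(i,\sigma)$ in a one-hot encoding. Use the zero vector at later positions. Set every attention score to zero.

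Fixed-point arithmetic with $O(\log N)$ integer and fractional bits gives positive rounded attention weights on prefixes of length at most $B$. Each coordinate receives at most one nonzero summand. The support of the attention output therefore specifies the entire prefix. The layer map applies the circuits above, and greedy decoding selects their intended token.

**Success.** The scratch phase adds $2^{-\Omega(N^2)}$ to the log-loss. This is negligible because $N\ge n$ and $M\Lambda(\kappa)=o(n)$. Applying Appendix C.3 with $\theta/2$ proves the proposition. □

## G DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

These results strengthen the noise separation of Anonymous (2026). They leave that paper's conditional circuit barrier unchanged. They also do not improve its numerical bound for direct readout itself.

Append-only output is essential. A reader that can revise earlier output must count the revisable part as memory. The channel is fixed, and Theorem 3.1 determines the leading term of an exponent, so it does not predict accuracy at a particular table size. Proposition 4.2 concerns existence at polynomial width and gives no training guarantee.

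**Open Problem G.1.** Determine the optimal token budget for streaming readers with $M=O(\log\log n)$. In this range, the timing information in Lemma B.2 need not be negligible relative to memory.

**Open Problem G.2.** Determine the leading constant in the state threshold of Theorem 4.1.
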